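# Exact Estimation Error of Sorted ℓ₁ Interpolation in Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the estimation error analysis of nsSLOPE, the neighborhood selection procedure of Lee, Sobczyk and Bogdan, can be improved. That analysis minimizes a sorted $\ell_1$-norm subject to a tolerance on the residuals. It suggests that consistency follows by sending the tolerance to zero, which is possible when the number of predictors $d$ exceeds the sample size $n$. We find the exact error in this limit. For independent predictors, a sufficiently sparse signal and Benjamini–Hochberg weights at a false discovery rate (FDR) level $q<1$, the squared error is asymptotic to $\sigma^2\log(1/q)/\log^2(d/n)$. The convergence is therefore only logarithmic, even for a graph with one edge. The behavior changes when $1-q$ reaches the order $n/d$. At $q=1$, the worst squared error over $s$-sparse signals is asymptotic to $\sigma^2(2s\log(d/s)/n+n/d)$, and we prove that no interpolating estimator improves either constant. The rates extend to standardized predictors with a bounded condition number.

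## 1. Introduction

The edges of a Gaussian Markov random field (MRF) are the nonzero off-diagonal entries of its precision matrix. They can be learned by regressing each variable on all the others [2]. Lee, Sobczyk and Bogdan [1] proposed nsSLOPE, which carries out these regressions with the sorted $\ell_1$-norm (SL1) of Reference [3],
$$
J(\beta)=\sum_{j=1}^d\lambda_j|\beta|_{(j)},\qquad \lambda_j=\Phi^{-1}\Big(1-\frac{qj}{2d}\Big).
$$
Here $|\beta|_{(j)}$ is the $j$th largest magnitude in $\beta$, and $q$ is the target FDR level. For a regression $b=A\beta^*+\nu$ with noise variance $\sigma^2$, their error analysis concerns the estimate
$$
\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^d}\ J(\beta)\quad\text{s.t.}\quad \frac1n\|b-A\beta\|_1\le\epsilon. \tag{1}
$$

Theorem 1 of Reference [1], which builds on Reference [4], bounds the error by a vanishing term plus $\sqrt{2\pi}\,\epsilon$. It assumes $\epsilon\ge\|\nu\|_1/n\approx\sigma\sqrt{2/\pi}$, so the bound does not tend to zero. Section 4.1.3 of Reference [1] argues for consistency by letting $\epsilon\to0$ when $d\ge n$. In that limit the true signal is infeasible and $\hat\beta$ interpolates the noise. We ask whether $\hat\beta$ is nevertheless consistent, and what the best possible error bound is.

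### Interpolation with ℓ₁ and SL1

Noisy interpolation has mostly been studied for independent Gaussian predictors. Every interpolator has squared error at least of order $\sigma^2n/d$ [5]. The minimum $\ell_1$-norm interpolator has squared error asymptotic to $\sigma^2/\log(d/n)$ [6], and the next term was found in Reference [7]. Reference [8] asked whether minimum-norm interpolators can approach the minimax rate. For a one-sparse signal and suitable $d$, it came within logarithmic factors using $\ell_r$-norms with a tuned exponent.

Interpolators of other kinds reach the optimal order by a two-step construction [5], or nearly reach it by gradient descent [9]. Bounds for general norms are given in References [10–12]. We know of no earlier exact result for (1) when $d/n\to\infty$.

In this paper, we show that as $\epsilon/\sigma\to0$ and $d/n\to\infty$, with independent predictors:

1. For fixed $q<1$ and a sufficiently sparse signal,
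$$\|\hat\beta-\beta^*\|^2=(1+o_P(1))\,\frac{\sigma^2\log(1/q)}{\log^2(d/n)}.$$
2. For $q=1$ and an $s$-sparse signal with $s\log(ed/s)=o(n)$,
$$\|\hat\beta-\beta^*\|^2\le(1+o_P(1))\,\sigma^2\Big(\frac{2s\log(d/s)}n+\frac nd\Big).$$
This is minimax among all interpolators, although the norm does not depend on $n$, $s$ or $\sigma$.

Both statements follow from one formula, which also covers tolerances below the noise level.

Our proof uses the convex Gaussian min-max theorem [14], applied earlier to interpolators in References [6,8,10] and to SLOPE in Reference [15]. The minimax constant $2s\log(d/s)$ for penalized SLOPE, and the idea of comparing its weights with Gaussian order statistics, are due to Su and Candès [13].

## 2. The Constrained Form of nsSLOPE

### 2.1. Sub-Problems

Let $X$ contain $n$ independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let $\Theta=\Sigma^{-1}$. The sub-problem at node $i$ has $d=p-1$, $b=X_i$ and $A=X_{-i}$. The rows of $A$ have covariance $\Gamma=\Sigma_{-i,-i}$, and
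$$
b=A\beta^*+\nu,\qquad \beta^*=-\Theta_{-i,i}/\Theta_{ii},\qquad \nu\sim\mathcal N(0,\sigma^2I_n),\qquad\sigma^2=1/\Theta_{ii},
$$
with $\nu$ independent of $A$. Every triple $(\Gamma,\beta^*,\sigma)$ with $\Gamma\succ0$ and $\sigma>0$ arises from a Gaussian MRF.

All parameters, including $q\in(0,1]$ and $\epsilon$, are deterministic and may vary as $n\to\infty$. Unless stated otherwise, we assume the following.

- **A1.** $d/n\to\infty$, and $s\in\{1,\dots,d\}$ satisfies $\Delta:=2s\log(ed/s)=o(n)$.
- **A2.** $\epsilon/\sigma\to\epsilon_0\in[0,\sqrt{2/\pi})$.
- **A3.** $\Gamma$ has unit diagonal and eigenvalues in $[1/K,K]$, for a fixed $K\ge1$.

Assumption A1 implies $\log d=o(n)$ and $s+\log\log d=o(\Delta)$. For $Z\sim\mathcal N(0,1)$, define $\tau\in(0,\infty]$, $\alpha$ and $\kappa>0$ by
$$
\mathbb E(|Z|-\tau)_+=\epsilon_0,\qquad \alpha=\mathbb P(|Z|\le\tau),\qquad \alpha^2\kappa^2=\mathbb E\min(Z^2,\tau^2).
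$$
When $\epsilon_0=0$, we have $\alpha=\kappa=1$.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Gamma^2=x^\top\Gamma x$. The vector $x_S$ equals $x$ on $S$ and zero elsewhere. The abbreviation w.h.p. means with probability tending to one. Statements about $\hat\beta$ hold for all solutions of (1) simultaneously.

### 2.2. The Weights and the Noise Profile

Let $G(y)=\Phi^{-1}(1-e^{-y}/2)$ for $y\ge0$. Then $G'=m(G)$, where $m=(1-\Phi)/\Phi'$ is the Mills ratio. Hence $G$ is increasing and concave, with $G(0)=0$ and $G'\le\sqrt{\pi/2}$. Also $G(y)^2\le2y$, and $G(y)^2\sim2y$ as $y\to\infty$. Put
$$
L=\log(1/q),\qquad y_j=\log(d/j),\qquad \gamma_j=G(y_j),
$$
so that $\lambda_j=G(y_j+L)$. The $\gamma_j$ are the quantiles of $|Z|$. They satisfy $\|\gamma\|^2\sim d$ and $\sum_{j\le s}\gamma_j^2\le\Delta$.

Fix $c>0$ and let $N=cn$. For large $n$ there is a unique $t\in(0,1)$ such that
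$$
v:=(\gamma-t\lambda)_+\quad\text{satisfies}\quad\langle\gamma,v\rangle=N. \tag{2}
$$
Indeed, this inner product decreases continuously from $\|\gamma\|^2$ at $t=0$ to zero at $t=1$, and strictly so while it is positive. We call $v$ the *noise profile*.

The sequence $v$ is non-increasing, because $G(y)-tG(y+L)$ increases in $y$. Since $t\lambda_j=\gamma_j-v_j$ on the support of $v$, it follows that
$$
tJ(v)=N-\|v\|^2. \tag{3}
$$
Moreover, $v_s>0$ for large $n$, since otherwise $N\le\Delta$. Therefore
$$
t\lambda_j\le\gamma_j\qquad(j\le s). \tag{4}
$$

**Lemma 1.** *Let $V=\|v\|^2/N$.*

*(i) If $L=O(n/d)$, then $V\asymp n/d$. If $L=o(n/d)$, then $V\sim N/d$.*

*(ii) If $Ld/n\to\infty$, then with $\ell=\log(d\min(1,L)/n)$,*
$$
V\sim\frac1\ell-\frac1{\ell+L}.
$$

*In particular, $\|v\|^2=o(n)$ for every sequence of levels $q$.*

*Proof.* (i) Since $0\le\lambda_j-\gamma_j\le\sqrt{\pi/2}\,L$, we have $\|v-(1-t)\gamma\|=O(L\sqrt d)$. Together with (2), this gives $\|v\|=N/\|\gamma\|+O(L\sqrt d)$. Also $\|v\|\ge N/\|\gamma\|$ by the Cauchy–Schwarz inequality. Both claims follow.

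(ii) Let $y_*\in(0,\log d)$ be the zero of $f(y)=G(y)-tG(y+L)$. Put $H=G'/G$ and $\chi(y)=H(y)-H(y+L)$. Then
$$
f(y)=G(y)\Big(1-\exp\Big(-\int_{y_*}^y\chi\Big)\Big). \tag{5}
$$
The function $H=m(G)/G$ has a strictly negative derivative. From $m'(x)=xm(x)-1$ and $m(x)=x^{-1}-x^{-3}+O(x^{-5})$, we obtain
$$
-H'=\frac{m(G)\,\big(G+m(G)-G^2m(G)\big)}{G^2}\sim\frac2{G^4}\sim\frac1{2y^2}.
$$
Thus, as $y\to\infty$ and uniformly in $L>0$,
$$
\chi(y)\sim\omega(y):=\frac12\Big(\frac1y-\frac1{y+L}\Big).
$$

We claim that $y_*\to\infty$. If $y_*\le M$ along a subsequence, then (5) gives $f\ge c_M\min(1,L)$ on $[M+2,M+3]$, for some $c_M>0$. A fixed positive fraction of the $y_j$ lie in this interval. Hence $N\gtrsim d\min(1,L)$, which is a contradiction. Also $k:=de^{-y_*}\to\infty$, since $N\le k\gamma_1^2\le2k\log d$.

By (5), locally uniformly in $x\ge0$,
$$
\frac{G(y_*+x)}{G(y_*)}\to1,\qquad \frac{f(y_*+x)}{G(y_*)\omega(y_*)}\to x.
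$$
For large $n$, these ratios are at most $1+x$ and $2x(1+x)$ respectively, because $G$ is concave and $\omega$ is decreasing. Set $x=\log(k/j)$ and sum over $j\le k$. Dominated convergence and $\int_0^1\log^a(1/z)\,dz=a!$ give
$$
N\sim kG(y_*)^2\omega(y_*),\qquad \|v\|^2\sim2kG(y_*)^2\omega(y_*)^2.
$$
Hence $V\sim2\omega(y_*)$. The first relation also reads $e^{y_*}(1+y_*/L)\sim d/N$. Since $1\le\min(1,L)(1+y_*/L)\le1+y_*$, we get $y_*\sim\ell$, and so $\omega(y_*)\sim\omega(\ell)$.

The last assertion follows by passing to subsequences. ∎

## 3. Analysis

In this section, we give two kinds of results: (i) the estimation error of (1), and (ii) a lower bound for all interpolators.

### 3.1. Estimation Error Analysis

We use the rescaled variables
$$
\theta=\frac{\sqrt n}{\kappa\sigma}\beta^*,\qquad u=\frac{\sqrt n}{\kappa\sigma}(\beta-\beta^*).
$$
The dual unit ball of $tJ$ is
$$
B=\Big\{z:\ \sum_{j\le k}|z|_{(j)}\le t\sum_{j\le k}\lambda_j\ \text{ for all }k\Big\},
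$$
so that $tJ(x)=\max_{z\in B}\langle z,x\rangle$. By scaling, we take $\sigma=1$ in all proofs.

#### 3.1.1. Independent Predictors

Our main result splits the error into the cost of fitting the noise and the shrinkage of the signal.

**Theorem 1.** *Let $\Gamma=I$, and define $v$ and $t$ with $N=\alpha n$. Let $S$ be a set of $s$ indices, and let $\xi$ be the Euclidean projection of $\theta_S$ onto $B$. Suppose that $T=o(n)$ satisfies*
$$
\|v\|^2+\|\xi\|^2\le T,\qquad s+\log\log d+\|\theta_{S^c}\|^2=o(T).
$$
*Then*
$$
\|\hat\beta-\beta^*\|^2=\frac{\kappa^2\sigma^2}n\Big(\|v\|^2+\|\xi\|^2+o_P(T)\Big).
$$
*Moreover, $\|\xi\|^2\le\Delta$. Thus $T=\|v\|^2+\Delta$ is admissible when $\beta^*$ is supported on $S$.*

The proof uses four lemmas, which hold for every $\Gamma$ satisfying A3. Let $g\sim\mathcal N(0,\Gamma)$ and $h\sim\mathcal N(0,I_n)$ be independent of each other and of $\nu$. Let $U$ be the signed permutation matrix that maps $(|g|_{(1)},\dots,|g|_{(d)})$ to $g$.

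For $\Gamma=I$, the first lemma is essentially a result of Reference [16].

**Lemma 2.** $\mathbb E\|g-U\gamma\|^2=O(\log\log d)$.

*Proof.* Theorem 1 of Reference [17] gives the following inequality. If $\Gamma\preceq KI$ has unit diagonal, then for nonnegative measurable $f_j$,
$$
\mathbb E\prod_jf_j(g_j)\le\prod_j\big(\mathbb Ef_j(g_j)^K\big)^{1/K}.
$$
The variables $Y_j=G^{-1}(|g_j|)$ are standard exponential. For $y\ge0$ and real $a$, the count $M(y)=\#\{j:Y_j>y\}$ therefore satisfies
$$
\mathbb Ee^{aM(y)}\le\exp\big(de^{-y}(e^{Ka}-1)/K\big).
$$
Markov's inequality with $y=y_j\pm x$ and $a=\pm x/K$ gives
$$
\mathbb P(|Y_{(j)}-y_j|>x)\le e^{-j(x-1+e^{-x})/K}+e^{-j(e^x-1-x)/K}\le2e^{-j\min(x,x^2)/(3K)}.
$$
Hence $\mathbb E(Y_{(j)}-y_j)^2=O(1/j)$. By concavity, $G(0)=0$ and the bounds of Section 2.2,
$$
|G(y)-G(y_j)|\le|y-y_j|\min\big(\sqrt{\pi/2},\sqrt{2/y_j}\big).
$$
The expectation in the lemma is thus $O\big(\sum_j1/(j\max(1,y_j))\big)=O(\log\log d)$. ∎

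The next lemma constructs a dual vector for the signal and the noise together.

**Lemma 3.** *Let $\xi\in B$ be supported on a fixed set $S$ of size $s$. Then $\|\xi\|^2\le\Delta$, and there is a random $z\in B$ with $z_S=\xi$ such that*
$$
\mathbb E\|z-(g-Uv+\xi)\|^2+\mathbb E\|(Uv)_S\|^2=O(s+\log\log d).
$$

*Proof.* By (4), $\|\xi\|^2\le tJ(\xi)\le\sqrt\Delta\,\|\xi\|$, which is the first claim.

Put $\zeta=\gamma-v=\min(\gamma,t\lambda)$ and $\bar\zeta_j=\zeta_{j+s}$, where entries beyond index $d$ are zero. Define $z=\xi+(U\bar\zeta)_{S^c}$. Consider any $k$ coordinates of $z$, of which $i\le s$ lie in $S$. Their magnitudes sum to at most
$$
t\sum_{j\le i}\lambda_j+t\sum_{j=s+1}^{s+k-i}\lambda_j\le t\sum_{j\le k}\lambda_j.
$$
So $z\in B$. Next,
$$
z-(g-Uv+\xi)=(U\gamma-g)+U(\bar\zeta-\zeta)-(U\bar\zeta)_S.
$$
Since $v$ and $\zeta$ are both non-increasing,
$$
0\le\zeta_j-\bar\zeta_j\le\gamma_j-\gamma_{j+s}\le\sqrt{\pi/2}\,\log(1+s/j).
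$$
Hence $\|\zeta-\bar\zeta\|^2\le\frac\pi2s\int_0^\infty\log^2(1+1/x)\,dx=O(s)$. Finally, $\|(U\bar\zeta)_S\|$ and $\|(Uv)_S\|$ are both at most $\|(U\gamma)_S\|\le\|g_S\|+\|g-U\gamma\|$. Lemma 2 completes the proof. ∎

We now replace the constraint in (1) by a simpler one. Define
$$
\rho(r)=\max_{\|a\|=1}\big\{\langle a,\nu+rh\rangle-n\epsilon\|a\|_\infty\big\},\qquad R(r)=\frac{\sqrt n}\kappa\,\rho\Big(\frac{\kappa r}{\sqrt n}\Big),
$$
$$
\mathcal A=\{u:\ R(\|u\|_\Gamma)\le\langle g,u\rangle\}.
$$
Let $\mathcal C$ be the $\ell_1$-ball of radius $n\epsilon$. When $\nu+rh\notin\mathcal C$, the value $\rho(r)$ is the distance from this point to $\mathcal C$. Note that $R(0)$ depends only on $\nu$.

**Lemma 4.** *Let $W=\{u:\|u\|\le r,\ tJ(\theta+u)\le\Omega\}$, where $\Omega$ may depend on $\nu$. Let $\mathcal I$ be an open interval with $r\notin\mathcal I$. Suppose that w.h.p. $W\cap\mathcal A$ is nonempty and all its points have norm in $\mathcal I$. Then w.h.p. every rescaled solution $\hat u$ of (1) has norm in $\mathcal I$.*

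*Proof.* We recall Theorem 3 of Reference [14]. Let $A_0,g_0,h$ have independent standard normal entries, and let $\psi$ be continuous. With $w$ and $a$ ranging over compact sets, put
$$
P_1=\min_w\max_a\{a^\top A_0w+\psi(w,a)\},
$$
$$
P_2=\min_w\max_a\{\|w\|\langle h,a\rangle+\|a\|\langle g_0,w\rangle+\psi(w,a)\}.
$$
Then $\mathbb P(P_1<x)\le2\mathbb P(P_2\le x)$ for all $x$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(P_1>x)\le2\mathbb P(P_2\ge x)$.

Condition on $\nu$. Take $w=\Gamma^{1/2}(\beta-\beta^*)$, $A_0=-A\Gamma^{-1/2}$, $g_0=-\Gamma^{-1/2}g$, $\|a\|\le1$ and $\psi=\langle a,\nu\rangle-n\epsilon\|a\|_\infty$. The two inner maxima are
$$
\operatorname{dist}(b-A\beta,\mathcal C)\qquad\text{and}\qquad\big(\rho(\|w\|)-\langle g,\beta-\beta^*\rangle\big)_+.
$$
The first vanishes exactly on the rescaled feasible set $\mathcal F$ of (1), and the second exactly on $\mathcal A$. Let $W_1$ be the compact set $\{u\in W:\|u\|\notin\mathcal I\}$. Letting $x\downarrow0$ and averaging over $\nu$ gives
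$$
\mathbb P(W\cap\mathcal F=\emptyset)\le2\mathbb P(W\cap\mathcal A=\emptyset),\qquad 
\mathbb P(W_1\cap\mathcal F\ne\emptyset)\le2\mathbb P(W_1\cap\mathcal A\ne\emptyset).
$$
Both right-hand sides tend to zero. So w.h.p. the convex set $\{u\in\mathcal F:tJ(\theta+u)\le\Omega\}$ meets the ball of radius $r$ and misses its boundary. It then lies in $W\setminus W_1$, and it contains every minimizer. ∎

**Lemma 5.** *We have $R(0)=(\alpha+o_P(1))n$. If $T\to\infty$ and $T=o(n)$, then for every fixed $C$,*
$$
\sup_{0\le r\le C\sqrt T}\big|R(r)-R(0)-r^2/2\big|=o_P(T).
$$

*Proof.* All estimates for $\rho$ below are uniform over $0\le r\le C\kappa\sqrt{T/n}=o(1)$. Put $x=\nu+rh$. For each fixed $a\ge0$, the law of large numbers gives $n^{-1}\sum_j(|x_j|-a)_+\to\mathbb E(|Z|-a)_+$ in probability. Thus $x\notin\mathcal C$ w.h.p., and its projection onto $\mathcal C$ is soft thresholding at a level that tends to $\tau$. (If $\epsilon=0$, we take the level to be infinite.) In particular, $\rho(0)^2=(\alpha^2\kappa^2+o_P(1))n$, which proves the first claim.

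Let $\varsigma\in\{-1,0,1\}^n$ be the sign vector of the projection. Then
$$
\rho(r)^2=\sum_{j:\varsigma_j=0}x_j^2+\frac{(\langle\varsigma,x\rangle-n\epsilon)^2}{\|\varsigma\|^2},
$$
where the last term is absent if $\varsigma=0$. The function $F=\rho^2/2$ is continuously differentiable and piecewise quadratic. Since $h$ is independent of $\nu$, we have $F'(0)=\rho(0)Z_0$ with $Z_0$ standard normal. Except at finitely many points,
$$
F''(r)=\sum_{j:\varsigma_j=0}h_j^2+\frac{\langle\varsigma,h\rangle^2}{\|\varsigma\|^2}.
$$

The vector $\varsigma$ differs in only $o_P(n)$ places from $(\operatorname{sign}(\nu_j)\mathbf 1\{|\nu_j|>\tau\})_j$, which is independent of $h$. The sum of $h_j^2$ over any $o_P(n)$ places is $o_P(n)$. So the first term of $F''$ is $\alpha n+o_P(n)$.

The second term is $o_P(n)$. For $\tau<\infty$, this holds because $\|\varsigma\|^2\asymp n$ and $\langle\varsigma,h\rangle=o_P(n)$. For $\tau=\infty$, it follows from the Cauchy–Schwarz inequality. Integrating twice gives
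$$
\rho(r)^2-\rho(0)^2=2\rho(0)Z_0r+(\alpha+o_P(1))nr^2.
$$
Divide by $\rho(r)+\rho(0)=(2\alpha\kappa+o_P(1))\sqrt n$ and rescale. We obtain $R(r)-R(0)=O_P(r)+(1+o_P(1))r^2/2$, uniformly for $r\le C\sqrt T$. ∎

*Proof of Theorem 1.* Setting coordinates to zero preserves $B$, so $\xi$ is supported on $S$. Lemma 3 gives $\|\xi\|^2\le\Delta$ and a vector $z$. Put
$$
x^0=\theta_S-\xi,\qquad u^*=Uv-\xi,\qquad r_*^2=\|v\|^2+\|\xi\|^2,
$$
$$
\Omega_0=tJ(x^0)+R(0)+\tfrac12\big(\|\xi\|^2-\|v\|^2\big).
$$
The projection property gives $\langle\xi,x^0\rangle=tJ(x^0)$. By Lemma 3, $\|z-g+u^*\|=o_P(\sqrt T)$ and $\|u^*\|^2=r_*^2+o_P(T)$. Since $\theta_{S^c}$ is deterministic and has norm $o(\sqrt T)$, we also have
$$
\langle z,\theta\rangle=tJ(x^0)+\|\xi\|^2+o_P(T).
$$

We first bound the objective from below. By Lemma 5, uniformly over $u\in\mathcal A$ with $\|u\|\le2\sqrt T$,
$$
\begin{aligned}
tJ(\theta+u)&\ge\langle z,\theta\rangle+\langle g,u\rangle-\langle u^*,u\rangle-o_P(T)\\
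&\ge\langle z,\theta\rangle+R(0)+\tfrac12\|u\|^2-\langle u^*,u\rangle-o_P(T)\\
&=\Omega_0+\tfrac12\|u-u^*\|^2-o_P(T).
\end{aligned}\tag{6}
$$

Next we construct a point that nearly attains this bound. Fix $\delta\in(0,1/9)$ and put
$$
\eta=\frac{R(0)+r_*^2/2+\delta T}N=1+o_P(1),\qquad u^0=\eta Uv-\xi-\theta_{S^c}.
$$
By (2) and Lemma 2, $\langle g,Uv\rangle=N+o_P(T)$. Therefore
$$
\langle g,u^0\rangle=R(0)+r_*^2/2+\delta T+o_P(T),\qquad \|u^0\|^2=r_*^2+o_P(T).
$$
Lemma 5 shows that $u^0\in\mathcal A$ w.h.p. Since $\theta+u^0=x^0+\eta Uv$, the triangle inequality and (3) give
$$
tJ(\theta+u^0)\le tJ(x^0)+\eta(N-\|v\|^2)=\Omega_0+\delta T+o_P(T).
$$

Define $W$ as in Lemma 4, with $r=2\sqrt T$ and $\Omega=\Omega_0+2\delta T$. Then w.h.p. $u^0\in W\cap\mathcal A$. By (6), w.h.p. every $u\in W\cap\mathcal A$ satisfies $\|u-u^*\|^2\le5\delta T$, and hence $\big|\|u\|-r_*\big|<3\sqrt{\delta T}$. Lemma 4 transfers this last inequality to $\hat u$. Since $\delta$ is arbitrary, $\|\hat u\|^2=r_*^2+o_P(T)$. ∎

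#### 3.1.2. Correlated Predictors

The same profile determines the error up to constant factors under A3.

**Theorem 2.** *Let $\beta^*$ be $s$-sparse. Define $v$ with $N=K\alpha n$, and put $T=\|v\|^2+\Delta$. Then w.h.p.*
$$
\|\hat\beta-\beta^*\|\le4K\kappa\sigma\sqrt{T/n}.
$$
*If $\Delta\le\|v\|^2$, then also w.h.p.*
$$
\|\hat\beta-\beta^*\|\ge\frac{\kappa\sigma}{12K}\sqrt{T/n}.
$$

*Proof.* Let $S$ be a set of size $s$ containing the support of $\theta$. Choose $\xi\in B$ supported on $S$ with $\langle\xi,\theta\rangle=tJ(\theta)$, and take $z$ from Lemma 3. Note that $\|Uv-\xi\|\le\sqrt{2T}$. As in (6), uniformly over $u\in\mathcal A$ with $\|u\|\le4K\sqrt T$,
$$
tJ(\theta+u)\ge tJ(\theta)+R(0)+\frac{\|u\|^2}{2K}-\sqrt{2T}\,\|u\|-o_P(T).
$$

Put $\delta=1/(24K)$ and $\eta=(R(0)+\|v\|^2/(2K)+\delta T)/N=1/K+o_P(1)$. The point $u^0=\eta Uv$ has $\|u^0\|_\Gamma^2\le\|v\|^2/K+o_P(T)$ and $\langle g,u^0\rangle=\eta N+o_P(T)$. So $u^0\in\mathcal A$ w.h.p. By (3), w.h.p.
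$$
tJ(\theta+u^0)\le\Omega:=tJ(\theta)+R(0)-\frac{\|v\|^2}{2K}+2\delta T.
$$
Define $W$ with this $\Omega$ and $r=4K\sqrt T$. Then w.h.p. $W\cap\mathcal A$ is nonempty, and each of its points satisfies
$$
\|u\|^2+\|v\|^2\le2K\sqrt{2T}\,\|u\|+T/4.
$$
This implies $\|u\|<4K\sqrt T$. If $\|v\|^2\ge T/2$, it also implies $\|u\|>\sqrt T/(12K)$. Now apply Lemma 4. ∎

#### 3.1.3. Discussion on Asymptotic Behaviors

We can now evaluate the error at a fixed FDR level.

**Corollary 1.** *Fix $q\in(0,1)$. Let $\beta^*$ be $s$-sparse, with $\Delta\log^2(d/n)=o(n)$. If $\Gamma=I$, then*
$$
\|\hat\beta-\beta^*\|^2=(1+o_P(1))\,\alpha\kappa^2\,\frac{\sigma^2\log(1/q)}{\log^2(d/n)}. \tag{7}
$$
*Under A3, w.h.p. the two sides agree up to factors depending only on $K$ and $\epsilon_0$. For $\Gamma=I$, the sparsity conditions can be replaced by $\|\beta^*\|_1=O(\sigma)$ and $\log^5d=o(n)$.*

*Proof.* Lemma 1 gives $\|v\|^2\sim NL/\log^2(d/n)$, so $\Delta=o(\|v\|^2)$. The first two claims follow from Theorems 1 and 2.

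For the last claim, let $S$ index the $s=\lceil\sqrt n\rceil$ largest magnitudes in $\theta$. Then A1 holds, and $\|\theta_{S^c}\|^2\le\|\theta\|_1^2/s=O(\sqrt n)$. By (4),
$$
\|\xi\|^2\le\langle\xi,\theta_S\rangle\le\gamma_1\|\theta\|_1=O(\sqrt{n\log d})=o(\|v\|^2).
$$
Theorem 1 applies with $T=2\|v\|^2$. ∎

The last case corresponds to the $\ell_1$ assumption of Reference [1]. The consistency suggested there thus holds when $d/n\to\infty$, but no error bound can be smaller than (7).

Consistency fails when $d/n$ stays bounded. Indeed, for $d\ge n$, pairing the residual with $\operatorname{sign}(\nu)$ shows that every feasible $\beta$ satisfies
$$
\|\beta-\beta^*\|_\Gamma\ge\frac{\|\nu\|_1-n\epsilon}{\|\Gamma^{-1/2}A^\top\operatorname{sign}(\nu)\|}=\sigma\big(\sqrt{2/\pi}-\epsilon_0+o_P(1)\big)\sqrt{n/d}.
$$
This is the obstruction found in Reference [5].

For completeness, we also treat tolerances above the noise level, where Theorem 1 of Reference [1] applies. A standard argument shows that its non-vanishing term cannot be removed.

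**Proposition 1.** *Replace A2 by $\epsilon/\sigma\to\epsilon_0\in(\sqrt{2/\pi},\infty)$, and let $\beta^*$ be $s$-sparse. Then*
$$
\|\hat\beta-\beta^*\|_\Gamma^2=\min\Big(\|\beta^*\|_\Gamma^2,\ \frac\pi2\epsilon^2-\sigma^2\Big)+o_P(\sigma^2).
$$

*Proof.* Take $N=n$. Apply Lemma 3 with $\xi$ supported on the support of $\beta^*$ and $\langle\xi,\beta^*\rangle=tJ(\beta^*)$. On the set $D=\{w:J(\beta^*+w)\le J(\beta^*)\}$ we have $\langle z,w\rangle\le0$. Hence $\langle g,w\rangle\le\|g-z\|\|w\|$ on $D$, and $\mathbb E\|g-z\|=o(\sqrt n)$ by Lemmas 1 and 3.

By Lemma 2.1 of Reference [18], for a bounded set $E$, a standard Gaussian matrix $A_0$ with $n$ rows and a standard Gaussian vector $g_0$,
$$
\mathbb E\sup_{x\in E}\Big|\frac{\|A_0x\|_1}n-\sqrt{\frac2\pi}\|x\|\Big|\le\frac4{\sqrt n}\,\mathbb E\sup_{x\in E}|\langle g_0,x\rangle|.
$$
Apply this to the normalizations of the vectors $(-\Gamma^{1/2}w,1)$ with $w\in D$. Uniformly on $D$, we get
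$$
n^{-1}\|\nu-Aw\|_1=\big(\sqrt{2/\pi}+o_P(1)\big)\sqrt{1+\|w\|_\Gamma^2}.
$$
The set $D$ contains $-\beta^*$. It also contains $\hat\beta-\beta^*$ w.h.p., because $\beta^*$ is feasible w.h.p. Either $\hat\beta=0$, or zero is infeasible and the constraint is active. So $\|b-A\hat\beta\|_1=\min(n\epsilon,\|b\|_1)$, and the claim follows. ∎

### 3.2. Optimality among All Interpolators

Reference [13] gives the lower bound $\sigma^2\Delta/n$ for all estimators, and Reference [5] gives $\sigma^2n/d$ for all interpolators. We show that these two costs add, with no loss in the constants.

**Theorem 3.** *Let $\Gamma=I$ and fix $\delta\in(0,1)$. Let $\tilde\beta$ be any estimator with $A\tilde\beta=b$, possibly depending on $s$ and $\sigma$. Then there is a sequence of $s$-sparse signals for which w.h.p.*
$$
\|\tilde\beta-\beta^*\|^2\ge(1-\delta)\,\sigma^2\Big(\frac\Delta n+\frac nd\Big).
$$

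*Proof.* Let $P$ be the orthogonal projection onto $\ker A$. The vector $w=(I-P)(\tilde\beta-\beta^*)$ satisfies $Aw=\nu$. Hence
$$
\|w\|^2\ge\|\nu\|^4/\|A^\top\nu\|^2=(1+o_P(1))\,n/d.
$$
It remains to bound the orthogonal component $P(\tilde\beta-\beta^*)$.

Take $s$ disjoint blocks of $k=\lfloor d/s\rfloor$ coordinates. Independently in each block, set one uniformly chosen coordinate of $\beta^*$ equal to $\mu>0$, where $n\mu^2=(2-\delta)\log k$. All other coordinates are zero. Thus $\|\beta^*\|^2=s\mu^2\sim(1-\delta/2)\Delta/n$. We claim that the posterior mean $\bar\beta$ satisfies
$$
\mathbb E\|\bar\beta\|^2=o(s\mu^2). \tag{8}
$$

By Jensen's inequality, revealing the signal in the other blocks can only increase the contribution of a given block to (8). We may therefore assume that we observe $y=\mu A_{j^*}+\nu$, where $A_j$ is the $j$th column of the block. The posterior of $j^*$ is $\pi_j=\Lambda_j/\sum_i\Lambda_i$, where
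$$
\Lambda_j=(1+\mu^2)^{n/2}\exp\Big(\frac{\|y\|^2}{2(1+\mu^2)}-\frac{\|y-\mu A_j\|^2}2\Big).
$$
This is the likelihood ratio against the model in which $y\sim\mathcal N(0,(1+\mu^2)I)$ is independent of $A$.

The variable $\log\Lambda_{j^*}$ has mean $\frac n2\log(1+\mu^2)\le(1-\delta/2)\log k$ and variance $n\mu^2/(1+\mu^2)\le2\log k$. So $\Lambda_{j^*}\le k^{1-\delta/4}$ w.h.p. Since $k^{-1}\sum_j\Lambda_j$ is the likelihood ratio of the mixture, a change of measure gives
$$
\mathbb P\Big(\sum_j\Lambda_j\le k^{1-\delta/8}\Big)\le k^{-\delta/8}.
$$
Therefore $\mathbb E\sum_j\pi_j^2=\mathbb E\pi_{j^*}\to0$, which proves (8).

Choose a unit vector $a\in\ker A$, depending only on the data, whose span contains $P\tilde\beta$. Since $\beta^*$ has nonnegative entries,
$$
\mathbb E|\langle a,\beta^*\rangle|\le\mathbb E\sum_j|a_j|\bar\beta_j\le\mathbb E\|\bar\beta\|=o(\mu\sqrt s).
$$
Rotational invariance gives $\mathbb E\|(I-P)\beta^*\|^2=(n/d)s\mu^2$. Consequently,
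$$
\|P(\tilde\beta-\beta^*)\|^2\ge\|P\beta^*\|^2-\langle a,\beta^*\rangle^2=(1-o_P(1))\,s\mu^2.
$$
The stated bound thus holds w.h.p. under the prior, and hence for some deterministic sequence of signals. ∎

**Corollary 2.** *Let $\Gamma=I$ and $\epsilon=0$, and let $\beta^*$ be $s$-sparse.*

*(i) If $1-q=o(n/d)$, and in particular if $q=1$, then*
$$
\|\hat\beta-\beta^*\|^2\le(1+o_P(1))\,\sigma^2\Big(\frac\Delta n+\frac nd\Big).
$$
*Thus $\hat\beta$ attains the bound of Theorem 3.*

*(ii) If $(1-q)d/n\to\infty$ and $\Delta/n=O(n/d)$, then the ratio of the squared error to $\sigma^2(\Delta/n+n/d)$ tends to infinity in probability.*

*Proof.* Part (i) follows from Theorem 1 and Lemma 1(i). For part (ii), note that $L\ge1-q$. Lemma 1(ii) then gives
$$
\frac{Vd}n\ge(1+o(1))\frac{e^\ell}{\ell(\ell+1)}\to\infty,
$$
and Theorem 1 applies again. ∎

As an example, consider an endpoint of the only edge in a Gaussian MRF, with $\Gamma=I$, $d=n^2$ and $\epsilon=0$. At $q=0.05$, the squared error is asymptotic to $\sigma^2\log20/\log^2n$. At $q=1$, it is at most $(4+o_P(1))\sigma^2\log n/n$.

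## 4. Conclusions

We determined the error of the constrained nsSLOPE sub-problem as its tolerance tends to zero. Every fixed FDR level $q<1$ gives the rate $\log^{-2}(d/n)$, which improves on $\ell_1$ interpolation by one logarithm. The endpoint $q=1$ gives a tuning-free minimum-norm interpolator that is minimax among all interpolators, with exact constants.

Our results concern the coefficients $-\Theta_{-i,i}/\Theta_{ii}$ estimated by (1). They do not address the penalized iteration of Reference [1] or its FDR. The exact constants for correlated predictors, and the boundary case $\epsilon/\sigma\to\sqrt{2/\pi}$, are not determined here.

## References

1. Lee, S.; Sobczyk, P.; Bogdan, M. Structure learning of Gaussian Markov random fields with false discovery rate control. *Symmetry* **2019**, *11*, 1311. arXiv:1910.10860.
2. Meinshausen, N.; Bühlmann, P. High-dimensional graphs and variable selection with the Lasso. *Ann. Stat.* **2006**, *34*, 1436–1462.
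3. Bogdan, M.; van den Berg, E.; Sabatti, C.; Su, W.; Candès, E.J. SLOPE—Adaptive variable selection via convex optimization. *Ann. Appl. Stat.* **2015**, *9*, 1103–1140.
4. Figueiredo, M.; Nowak, R. Sparse estimation with strongly correlated variables using ordered weighted ℓ₁ regularization. **2014**, arXiv:1409.4005.
5. Muthukumar, V.; Vodrahalli, K.; Subramanian, V.; Sahai, A. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory* **2020**, *1*, 67–83.
6. Wang, G.; Donhauser, K.; Yang, F. Tight bounds for minimum ℓ₁-norm interpolation of noisy data. *AISTATS* **2022**. arXiv:2111.05987.
7. Kur, G.; Pathak, R. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. **2026**, arXiv:2607.07694.
8. Donhauser, K.; Ruggeri, N.; Stojanovic, S.; Yang, F. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML* **2022**. arXiv:2203.03597.
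9. Zhou, M.; Ge, R. Implicit regularization leads to benign overfitting for sparse linear regression. *ICML* **2023**. arXiv:2302.00257.
10. Koehler, F.; Zhou, L.; Sutherland, D.J.; Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS* **2021**. arXiv:2106.09276.
11. Kur, G.; Bizeul, P. Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity. **2026**, arXiv:2603.28956.
12. Barzilai, D.; Shamir, O. Benign overfitting for general norms and distributions. **2026**, arXiv:2609.33675.
13. Su, W.; Candès, E. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Stat.* **2016**, *44*, 1038–1068.
14. Thrampoulidis, C.; Oymak, S.; Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. *COLT* **2015**.
15. Hu, H.; Lu, Y.M. SLOPE for sparse linear regression: Asymptotics and optimal regularization. *IEEE Trans. Inf. Theory* **2022**, *68*.
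16. Bobkov, S.; Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Am. Math. Soc.* **2019**, *261*, no. 1259.
17. Chen, W.-K.; Dafnis, N.; Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **2015**, *280*, 643–689.
18. Plan, Y.; Vershynin, R. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* **2014**, *51*, 438–461.
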